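# Sparse Representation Classification in Finite Samples: The Trade-off Between Dimension and Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Chen and Priebe showed that the sparse representation classifier (SRC) is consistent under a principal angle condition with a within-class part and a between-class part. Their result is asymptotic, and requires two classes or non-negativity. We remove the within-class part and both restrictions, and bound the error at every sample size $n$. Suppose that the spans of $s$ observations from different classes in $\mathbb R^m$ are separated by a fixed angle, and that $s$ exceeds a constant. Then SRC by $\ell1$ minimization or by orthogonal matching pursuit has expected error at most $2m\,s^{Cm/s}/n$, with no other assumption on the distribution. No classifier can guarantee small error with fewer than $cm\,e^{cm/s}$ observations, so the exponent is optimal up to a factor $\log s$. The sample size needed by $\ell1$ minimization is polynomial in $m$ if and only if $s$ is of order $m$. For the best classifier the threshold is $m/\log m$.

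*Keywords:* sparse representation classification, principal angle, class dominance, sample complexity, orthogonal matching pursuit, perturbed identity matrix

## 1. Introduction

Sparse representation classification (SRC) labels a new observation by regressing it on the training set and asking which class carries the fit. It was introduced for face recognition in [1]. This paper studies how many training observations it needs.

Let $\mathcal X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ have unit columns with labels $y_i\in\{1,\dots,K\}$, and let $x$ be a unit vector with unknown label $y$. SRC computes a sparse $\beta$ with $x\approx\mathcal X\beta$, and returns the class whose part of $\mathcal X\beta$ is closest to $x$.

Much of the theory places each class in a subspace. The works [2], [3], [4] give conditions under which $\beta$ is supported on the correct class. These conditions involve properties of the realized training set, such as its covering radius, and are verified in [3] for uniformly distributed data. The recent paper [5] relates the stability of the residuals to the angles between class spans.

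Shen, Chen and Priebe [6] replace subspaces by a *principal angle condition* on the distribution. It holds at $(x,y)$ if, for some $c_{xy}\in[0,\pi/2)$, almost every observation of class $y$ is within angle $c_{xy}$ of $x$, while the span of $s$ observations from other classes is almost surely at a larger angle. Their Theorem 3 and Corollary 2 state that if the condition has probability $q$, then the limiting error is at most $1-q$, provided that $K=2$ or that the data and coefficients are non-negative. The journal version [7] proves consistency of a screening variant for linearly independent class subspaces and related models. None of these consistency theorems gives a rate.

Two questions remain. Is the within-class requirement needed? And what does a large sparsity level gain? In [6], raising $s$ only makes the hypothesis harder to satisfy.

We show that the within-class requirement can be dropped, and that $s$ divides the exponent in the curse of dimensionality. The nearest neighbor rule can need $e^{cm}$ observations. A class-wise form of orthogonal matching pursuit (OMP) needs only $O(Km\,s^{Cm/s})$ under the between-class condition alone. Under a symmetric version of that condition, the unmodified $\ell1$ and OMP classifiers need only $O(m\,s^{Cm/s})$, whatever the number of classes. We also prove lower bounds for all classifiers, and stronger ones for $\ell1$ minimization.

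The upper bounds rest on a distribution-free estimate for the $\ell1$ norm needed to represent a new observation. It combines Alon's rank bound for perturbed identity matrices [8] with the leave-one-out count that Efron used for random convex hulls [9]. The closest geometric result is Barvinok's theorem [10], which obtains the same trade-off for polytopes with deterministically chosen vertices; its proof would also yield an estimate of this kind. Related trade-offs for dictionaries that approximate every signal appear in [11]. To our knowledge, the bounds for SRC given here are new.

Section 2 reviews the algorithms, and Section 3 states the results. Section 4 gives two examples, Section 5 concludes, and Section 6 contains the proofs.

## 2. Sparse Representation Review

### 2.1. The SRC Algorithm

We write $\|\cdot\|$ for the Euclidean norm and $'$ for the transpose. Given $\beta\in\mathbb R^n$, let $\beta_k$ keep the entries of class $k$ and set the others to zero, and let $\beta_{-k}=\beta-\beta_k$. The classifier is
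$$g(x)=\arg\min_k\|x-\mathcal X\beta_k\|.$$
As in [6], class $y$ *dominates* $\beta$ if $\|\mathcal X\beta_{-y}\|<\|\mathcal X\beta_y\|$. Throughout, ties may be broken by any measurable rule.

### 2.2. Subset Regression Methods

*$\ell1$ minimization* takes any solution of
$$\min\|\beta\|_1\quad\text{subject to}\quad\|x-\mathcal X\beta\|\le\epsilon.\tag{1}$$
If (1) is infeasible, the output is arbitrary.

*OMP* starts from $r_0=x$. At step $t+1$ it selects a column maximizing $|x_i'r_t|$, and lets $r_{t+1}$ be the least squares residual of $x$ on all selected columns. It returns the regression vector after $s$ steps. If $r_t$ is orthogonal to every column, it stops early and we set all later residuals equal to $r_t$. In particular, all levels $s\ge m$ give the same output.

*Class-wise OMP* runs OMP separately on the columns of each class, and keeps the regression vector with the smallest residual. An absent class has residual $x$. Its selection steps cost $O(mns)$ in total, as for OMP. Class-wise pursuit was used by Cui and Prasad [12].

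*Marginal regression* regresses $x$ on the $s$ columns with the largest $|x_i'x|$.

## 3. Main Results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $\|X\|=1$ and positive class priors. Let $L_n$ be the probability that $g(X)\ne Y$ given the training data. Write $S_k$ for the support of $X$ given $Y=k$, and put $S_{-k}=\bigcup_{l\ne k}S_l$ and $d_k=\dim\operatorname{span}S_k\le m$. A vector is *$s$-sparse over $S$* if it is a linear combination of at most $s$ points of $S$.

### 3.1. The $\ell1$ Norm of the Regression Vector

For $\tau>1$, let $N(d,\tau)$ be the largest order of a real square matrix with rank at most $d$, unit diagonal, and off-diagonal entries at most $\tau^{-1/2}$ in absolute value. The following is Alon's bound [8] with explicit constants.

**Lemma 1.** *$N(d,\tau)$ is finite for every $\tau>1$. Moreover,*
$$N(d,\tau)\le2d\,\tau^{11d/\tau}\ \text{ if }\tau\ge11,\qquad N(d,\tau)\le2d\ \text{ if }\tau\ge2d.$$

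Put
$$N_{\rm cl}(\tau)=\sum_{k=1}^KN(d_k,\tau),\qquad N_{\rm all}(\tau)=\min\{N(m,\tau),N_{\rm cl}(\tau)\}.$$
Let $U_n$ be the probability, given the training data, that no $\beta$ satisfies $X=\mathcal X\beta$ and $\|\beta\|_1^2\le\tau$. Define $U_n^{\rm cl}$ in the same way, with $\beta$ required to be supported on class $Y$.

**Theorem 1.** *For every distribution, every $n\ge1$ and every $\tau>1$,*
$$EU_n\le\frac{N_{\rm all}(\tau)}{n+1},\qquad EU_n^{\rm cl}\le\frac{N_{\rm cl}(\tau)}{n+1}.$$
*For $\delta\in(0,1)$, each bound holds without the expectation, with probability at least $1-\delta$, if $1/(n+1)$ is replaced by $e\lceil\log(1/\delta)\rceil/n$.*

### 3.2. Class Dominance and the Error of SRC

**Definition.** *Let $\gamma\in(0,\pi/2)$. The pair $(x,y)$ satisfies the between-class condition $(s,\gamma)$ if $\|x-v\|\ge\sin\gamma$ for every $v$ that is $s$-sparse over $S_{-y}$. Let $q(s,\gamma)$ be the probability that $(X,Y)$ satisfies it.*

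*Class $y$ satisfies the symmetric condition $(s,\gamma)$ if $|u'v|\le\cos\gamma\,\|u\|\|v\|$ whenever $u$ is $s$-sparse over $S_y$ and $v$ is $s$-sparse over $S_{-y}$. Let $\bar q(s,\gamma)$ be the probability that class $Y$ satisfies it.*

The first condition is the between-class half of the condition in [6]. The second replaces the single point $x$ by a span of $s$ points, and gives
$$\|u-v\|\ge\sin\gamma\,\max\{\|u\|,\|v\|\}.\tag{2}$$
Neither asks observations of one class to be close to each other. Both allow every class to span $\mathbb R^m$.

We treat four cases.

| Case | Method | Condition | $\tau$ | $Q$ | $N_*$ |
|---|---|---|---|---|---|
| (a) | class-wise OMP, level $s$ | between-class $(s,\gamma)$ | $s\tan^2\gamma$ | $q(s,\gamma)$ | $N_{\rm cl}(\tau)$ |
| (b) | OMP, level $s$ | symmetric $(s,\gamma)$ | $\frac1{4}s\sin^4\gamma$ | $\bar q(s,\gamma)$ | $N_{\rm all}(\tau)$ |
| (c) | $\ell1$, $0\le\epsilon\le\frac1{10}\sin^2\gamma$ | symmetric $(s,\gamma)$ | $\frac1{400}s\sin^4\gamma$ | $\bar q(s,\gamma)$ | $N_{\rm all}(\tau)$ |
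| (d) | $\ell1$, $0\le\epsilon<1$ | between-class $(1,\gamma)$ | $\big(1+\frac{1-\cos\gamma}3\big)^2$ | $q(1,\gamma)$ | $N_{\rm all}(\tau)$ |

**Theorem 2.** *Let $x\in S_y$ and $x_i\in S_{y_i}$ for all $i$. In any of the four cases, suppose that the listed condition holds at $(x,y)$, and that $x=\mathcal X\beta^0$ for some $\beta^0$ with $\|\beta^0\|_1^2\le\tau$. In case (a), suppose also that $\beta^0$ is supported on class $y$. Then class $y$ dominates the computed vector $\beta$, and $g(x)=y$.*

Together, Theorems 1 and 2 give the main result.

**Theorem 3.** *For every distribution, every $K$ and every $n\ge1$, in each of the four cases with $\tau>1$,*
$$EL_n\le1-Q+\frac{N_*}{n+1}.$$
*With probability at least $1-\delta$, we have $L_n\le1-Q+e\lceil\log(1/\delta)\rceil N_*/n$. Both bounds also hold for the probability that class dominance fails.*

*In particular, there is a constant $C$ depending only on $\gamma$ such that, for $s\ge C$,*
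$$EL_n\le1-q(s,\gamma)+\frac{2Km\,s^{Cm/s}}{n+1}\quad\text{in case (a)},$$
$$EL_n\le1-\bar q(s,\gamma)+\frac{2m\,s^{Cm/s}}{n+1}\quad\text{in cases (b) and (c)}.$$

Program (1) does not involve $s$, so in case (c) one classifier satisfies the bounds for all levels at once.

Cases (a) and (d) use only the between-class half of the hypothesis in [6]. Cases (b) and (c) drop the within-class half but strengthen the other. Section 4.2 shows that some strengthening is necessary in (c). Letting $n\to\infty$ in (d) recovers the main theorem of [6] without its restrictions.

**Corollary 1.** *Let $q$ be the probability of the principal angle condition of [6]. For any $K$, without sign constraints, and for any $\epsilon<1$, SRC by $\ell1$ minimization satisfies $\limsup_nL_n\le1-q$ almost surely. The same holds for the probability that class dominance fails. The tolerance may depend on the data, so every nonzero point of the homotopy path is covered.*

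For class-wise OMP, the ambient dimension can be removed when the classes lie within a constant distance of low-dimensional subspaces.

**Corollary 2.** *Let $W_1,\dots,W_K$ be any subspaces with dimensions $h_k\le\frac18s\tan^2\gamma$. Class-wise OMP at level $s$ satisfies*
$$EL_n\le1-q(s,\gamma)+\operatorname{Prob}\big(\operatorname{dist}(X,W_Y)>\tfrac12\sin\gamma\big)+\frac{8\sum_kh_k}{n+1}.$$

Unlike the subspaces in [7], the $W_k$ need not be independent and need not contain the data.

### 3.3. Sample Size Optimality

Let $\mathcal F(m,s,\gamma)$ be the set of two-class distributions with $\bar q(s,\gamma)=1$. These also have $q(s,\gamma)=1$, so the next lower bound applies under either condition. Below, $c$ and $C$ are positive constants depending only on $\gamma$.

**Theorem 4.** *For $m\ge3$, $1\le s\le m$ and $n\ge1$,*
$$\frac18\min\Big\{1,\frac{cm\,e^{cm/s}}n\Big\}\le\inf_g\sup_{\mathcal F(m,s,\gamma)}EL_n\le\frac{Cm\,e^{Cm/s}}{n+1},$$
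*where the infimum is over all classifiers.*

Thus the order $1/n$ in Theorem 3 is optimal, and the exponent is optimal up to a factor $\log s$. The classifier that attains the upper bound in Theorem 4 enumerates labelings and is not practical. For $\ell1$ minimization, nearly orthogonal vectors create a further obstacle.

**Theorem 5.** *There is $c\in(0,1)$ with the following property. Let $1\le s\le cm$, and suppose that $\mathbb R^{\lfloor cm\rfloor}$ contains $J$ unit vectors with pairwise inner products at most $c/\sqrt s$ in absolute value. Then for some distribution in $\mathcal F(m,s,\gamma)$, SRC by $\ell1$ minimization with any $\epsilon\le1/10$ has*
$$EL_n\ge\tfrac14\quad\text{whenever}\quad m^2e^{m/s}\le n\le J/2.$$

Define the *sample size* of a classifier as the least $n_0$ such that $\sup_{\mathcal F(m,s,\gamma)}EL_n\le1/10$ for all $n\ge n_0$.

**Corollary 3.** *Fix $\gamma$ and $\epsilon\le\frac1{10}\sin^2\gamma$, and let $m\to\infty$ with $1\le s=s(m)\le m$.*

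1. *The sample size of SRC by $\ell1$ minimization is polynomial in $m$ if and only if $s=\Omega(m)$. This condition is also sufficient for OMP and class-wise OMP.*
2. *The best possible sample size is polynomial in $m$ if and only if $s=\Omega(m/\log m)$.*
3. *For every $j$ there is $\alpha>0$ such that, at $s=\lfloor\alpha m\rfloor$, the best sample size is $O(m)$, while that of $\ell1$ minimization eventually exceeds $m^j$.*

By part 3, $s^{Cm/s}$ cannot be replaced by $e^{Cm/s}$ in case (c) of Theorem 3.

## 4. Examples

Both examples are analytic. Let $e_1,e_2$ be coordinate vectors, and let $w_1,\dots,w_J$ be unit vectors orthogonal to them with $|w_i'w_j|\le1/8$ for $i\ne j$. By Hoeffding's inequality for random sign vectors, we may take $J\ge e^{cm}$ for large $m$, with $c>0$ absolute. Each example has two equally likely classes.

### 4.1. Marginal Regression and Nearest Neighbors

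Let class 1 be uniform on the points $(e_1+w_j)/\sqrt2$, and let class 2 be the single point $z=(\sqrt3e_1+e_2)/2$. Class 1 lies in $e_2^\perp$, so the symmetric condition $(s,\pi/6)$ holds for every $s$. By Theorem 3 with $s$ large, OMP at level $m$ and $\ell1$ minimization with $\epsilon\le1/40$ have expected error at most $2m/(n+1)$.

A point of class 1 has correlation $\sqrt{3/8}>9/16$ with $z$, and at most $9/16$ with the other points of its class. Let $2s\le n\le J/2$. The sample contains at least $s$ copies of $z$ with probability at least $1/2$. It contains a given point of class 1 with probability at most $1/4$. If it contains the copies but not the test point, marginal regression selects only copies of $z$. Its expected error is therefore at least $1/8$.

Hence marginal regression needs exponentially many observations at every level $s\le m$. The level $s=1$ is the nearest neighbor rule.

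### 4.2. The Between-Class Condition Alone

Let class $k$ put half of its mass on $e_k$, and spread the rest uniformly over the points $z_{kj}=(e_k+\sqrt{15}\,w_j)/4$. The other class lies in $e_k^\perp$, so $q(s,\arcsin\frac14)=1$ for every $s$. Class-wise OMP at level $m$ therefore has expected error at most $4m/(n+1)$.

Suppose that the sample contains $e_1,e_2,z_{2j}$ but not $z_{1j}$. Then $z_{1j}=z_{2j}+e_1/4-e_2/4$ is a representation of $\ell1$ norm $3/2$. Also, $z_{1j}$ has absolute correlation at most $1/4$ with every column of class 1. By Lemma 3 in Section 6.6, $\ell1$ minimization with $\epsilon\le1/10$ misclassifies it. The same holds with the classes exchanged.

Each $z_{kj}$ has mass $1/(4J)$. At $n=3J$, the expected error is thus at least
$$\tfrac12\big(e^{-3/4}-e^{-3/2}\big)-o(1)>0.12$$
for large $m$. So the exponential dependence on $m$ in case (d) cannot be avoided, even if the between-class condition holds at every level.

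## 5. Conclusion

Between-class angles suffice for SRC to attain error $O(1/n)$, with any number of classes and no sign constraints. Separation of spans of $s$ observations lowers the exponent of the sample size from order $m$ to order $m/s$, up to a factor $\log s$. OMP and $\ell1$ minimization achieve this gain, and marginal regression does not.

We have not determined the exact exponent of either algorithm. For $\ell1$ minimization, Theorem 3 bounds the sample size above through perturbed identity matrices, and Theorem 5 bounds it below through the positive semidefinite ones. Its exact exponent is therefore tied to the logarithmic gap in Alon's bound, which remains open [13]. We also do not know whether OMP has polynomial sample size for some $s=o(m)$, and we have not optimized the dependence on $\gamma$.

## 6. Proofs

### 6.1. Lemma 1 and Theorem 1

*Proof of Lemma 1.* We follow the argument of [8]. Let $D_j=\binom{d+j-1}{j}$, and let $j$ be the least positive integer with $\tau^j\ge2D_j$. It exists because $D_j$ is polynomial in $j$.

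Take a matrix of order $N$ as in the definition of $N(d,\tau)$, and let $B$ be its entrywise $j$th power. There are $D_j$ monomials of degree $j$ in $d$ variables, so $\operatorname{rank}B\le D_j$. The trace is at most the sum of the singular values, and Cauchy–Schwarz gives
$$N^2=(\operatorname{tr}B)^2\le D_j\|B\|_F^2\le D_j(N+N^2\tau^{-j})\le D_jN+N^2/2.$$
Thus $N\le2D_j$. If $\tau\ge2d$, then $j=1$ and $N\le2d$. If $j\ge2$, minimality gives $N\le2dD_{j-1}<d\tau^{j-1}$.

Finally, let $\tau\ge11>4e$ and $i=\lceil4ed/\tau\rceil$. Then $D_i\le(e+ed/i)^i\le(\tau/2)^i$. Hence $j\le i$, and $j-1\le11d/\tau$. □

*Proof of Theorem 1.* Write $(X_{n+1},Y_{n+1})=(X,Y)$. Call an index $i\le n+1$ *exposed* if $X_i$ lies outside $\sqrt\tau\operatorname{conv}\{0,\pm X_j:j\ne i\}$. Strict separation from this compact symmetric set gives a vector $a_i$ with
$$a_i'X_i=1,\qquad|a_i'X_j|\le\tau^{-1/2}\quad(j\ne i).\tag{3}$$
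The matrix $(a_i'X_j)$, with $i,j$ ranging over exposed indices, has rank at most $m$. So at most $N(m,\tau)$ indices are exposed. By exchangeability, index $n+1$ is exposed with probability at most $N(m,\tau)/(n+1)$. This probability is $EU_n$.

Now use only indices $j$ with $Y_j=Y_i$ in the definition. The exposed indices of class $k$ give a matrix of rank at most $d_k$, so there are at most $N(d_k,\tau)$ of them. This bounds $EU_n^{\rm cl}$. Since $U_n\le U_n^{\rm cl}$, both expectation bounds follow.

For the last claim, let $N_*$ be the relevant numerator and $b=\lceil\log(1/\delta)\rceil$. The claim is trivial if $n<b$. Otherwise take $b$ disjoint blocks of $\lfloor n/b\rfloor$ training pairs. The failure probability computed from one block has mean at most $N_*b/n$, so it exceeds $eN_*b/n$ with probability at most $1/e$. The blocks are independent, and the failure probability for the whole sample is at most that for any block. The bound thus fails with probability at most $e^{-b}\le\delta$. □

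### 6.2. Theorem 2 and Theorem 3

We need two standard facts. The first is due to Maurey [14], and the second is a form of the greedy bound of DeVore and Temlyakov [15].

**Lemma 2.** *Let $z=\sum_ib_iz_i$ be a finite combination of unit vectors, with $\|b\|_1\le T$ and $T>0$.*

*(i) Some vector that is $s$-sparse over $\{z_i\}$ lies within $T/\sqrt s$ of $z$.*

*(ii) If $\|z\|=1$, then OMP for $z$ on $\{z_i\}$ has $\|r_s\|^2<T^2/(T^2+s)$.*

*Proof.* (i) The vector $z$ is the mean of a random vector with values in $\{0,\pm Tz_i\}$. The average of $s$ independent copies has mean squared distance at most $T^2/s$ from $z$.

(ii) Put $\rho_t=\|r_t\|^2$, and assume $\rho_s>0$. Since $\rho_t=r_t'z$,
$$\rho_t\le T\max_i|r_t'z_i|\qquad(0\le t<s).\tag{4}$$
Each step lowers the squared residual by at least $\max_i|r_t'z_i|^2$. Hence $\rho_{t+1}\le\rho_t(1-\rho_t/T^2)$, and so $1/\rho_{t+1}>1/\rho_t+1/T^2$. Summing from $\rho_0=1$ gives the claim. □

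*Proof of Theorem 2.* Put $u=\mathcal X\beta_y$, $v=\mathcal X\beta_{-y}$, $r=x-u-v$, and $v_k=\mathcal X\beta_k$ for $k\ne y$. We must show that $\|v\|<\|u\|$, and that $\|x-u\|<\|x-v_k\|$ for all $k\ne y$. Note that $\tau\ge\|\beta^0\|_1^2\ge1$.

(a) By Lemma 2(ii), the run on class $y$ has squared residual less than $\tau/(\tau+s)=\sin^2\gamma$. Every other run has residual at least $\sin\gamma$. So class $y$ is kept, $v$ and all $v_k$ vanish, and $\|x-u\|<1$. Both claims follow.

(b) Lemma 2(ii) gives $\|r\|<\sqrt{\tau/s}=\frac12\sin^2\gamma$. If all selected columns are of class $y$, then $v=0$ and $x-u=r$. Otherwise at most $s-1$ of them are of class $y$. In that event $x-u$ is $s$-sparse over $S_y$, and (2) applies to $x-u$ and $v$, whose difference is $r$. Either way,
$$\max\{\|x-u\|,\|v\|\}<\tfrac12\sin\gamma.$$
Hence $\|u\|>1/2>\|v\|$. Also $\|x-v_k\|\ge\sin\gamma>\|x-u\|$ by (2).

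(c) Put $\eta=2\sqrt{\tau/s}=\frac1{10}\sin^2\gamma$. Since $\beta^0$ is feasible, $\|\beta\|_1\le\sqrt\tau$. Thus $x-u$ is a combination of points of $S_y$ with $\ell1$ norm at most $1+\sqrt\tau\le2\sqrt\tau$. By Lemma 2(i), it lies within $\eta$ of a vector $\tilde u$ that is $s$-sparse over $S_y$. Likewise, $v$ and each $v_k$ lie within $\eta$ of vectors $\tilde v$ and $\tilde v_k$ that are $s$-sparse over $S_{-y}$.

We have $\|\tilde u-\tilde v\|\le\epsilon+2\eta\le3\eta$, so (2) gives
$$\max\{\|x-u\|,\|v\|\}\le\frac{3\eta}{\sin\gamma}+\eta\le0.4\sin\gamma.$$
Hence $\|u\|\ge0.6>\|v\|$. Also $\|x-v_k\|\ge\|x-\tilde v_k\|-\eta\ge0.9\sin\gamma>\|x-u\|$.

(d) The vector $(1-\epsilon)\beta^0$ is feasible, so $\|\beta\|_1\le(1-\epsilon)\sqrt\tau$. Columns outside class $y$ satisfy $|x'x_i|\le\cos\gamma$. With $b=\|\beta_{-y}\|_1$,
$$1-\epsilon\le x'\mathcal X\beta\le\|\beta\|_1-(1-\cos\gamma)b.$$
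By the value of $\tau$, this gives $b\le(1-\epsilon)/3$. Therefore
$$\|x-u\|\le\epsilon+b<1-b\le\|x-v_k\|,\qquad\|u\|\ge1-\epsilon-b>b\ge\|v\|.\qquad□$$

*Proof of Theorem 3.* Almost surely, every observation lies in the support of its class. By Theorem 2, the conditional probability of an error or a failure of dominance is at most $1-Q+U_n^{\rm cl}$ in case (a), and at most $1-Q+U_n$ otherwise. Now apply Theorem 1. The explicit bounds follow from Lemma 1, because $\tau/s$ depends only on $\gamma$ in cases (a)–(c). □

### 6.3. Corollary 1

*Proof.* Let $(x,y)$ satisfy the condition of [6]. If $c_{xy}>0$, then by continuity every point of $S_{-y}$ is at principal angle at least $c_{xy}$ from $x$. So the between-class condition $(1,\gamma)$ holds for all $\gamma\le c_{xy}$.

For fixed $\gamma$, the sequence $U_n$ of case (d) is non-increasing and its mean tends to zero. Hence $U_n\to0$ almost surely. Theorem 2(d) holds for all $\epsilon<1$ simultaneously. Letting $\gamma\downarrow0$ along a sequence shows that these pairs contribute nothing to the limiting probability of an error or a failure of dominance.

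If $c_{xy}=0$, class $y$ is concentrated on $\{\pm x\}$, and the other classes almost surely avoid these two points. There are at most $2K$ such pairs. Once class $y$ occurs in the sample, $\|\beta\|_1\le1-\epsilon\le x'\mathcal X\beta$. This forces $\beta$ to be supported on columns equal to $\pm x$, and $\mathcal X\beta_y=(1-\epsilon)x$. Dominance and correct classification follow. □

### 6.4. Corollary 2

*Proof.* Put $\tau=s\tan^2\gamma$. Suppose that $(X,Y)$ satisfies the between-class condition and is misclassified. Then the run on class $Y$ has $\|r_s\|\ge\sin\gamma$. By the proof of Lemma 2(ii), inequality (4) with $T=\sqrt\tau$ fails at some step $t$; here a maximum over no columns is zero. The vector $a=r_t/\|r_t\|^2$ satisfies
$$a'X=1,\qquad\|a\|\le1/\sin\gamma,\qquad|a'X_j|\le\tau^{-1/2}\ \text{ whenever }Y_j=Y.$$

Among the $n+1$ pairs, call $i$ exposed if $\operatorname{dist}(X_i,W_{Y_i})\le\frac12\sin\gamma$ and such a vector $a_i$ exists relative to the other points of its class. By exchangeability, it suffices to show that class $k$ has at most $8h_k$ exposed indices.

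Suppose it has $N\ge1$ of them. Let $A$ and $Z$ be the matrices with the corresponding columns $a_i$ and $X_i$, and put $B=A'Z$. Write $Z=Z_0+Z_1$, with columns in $W_k$ and $W_k^\perp$ respectively. Let $P$ be the orthogonal projection onto the column space of $A'Z_0$, which has dimension at most $h_k$. Then
$$N=\operatorname{tr}(PB)+\operatorname{tr}\big((I-P)A'Z_1\big)\le\sqrt{h_k}\,\|B\|_F+\|A\|_F\|Z_1\|_F\le\sqrt{h_k}\,\|B\|_F+\frac N2.$$
Hence $N^2/4\le h_k(N+N^2/\tau)\le h_kN+N^2/8$, and $N\le8h_k$. □

### 6.5. Theorem 4

Here and in Section 6.6 we use two published facts. Let $G$ be an $m\times M$ matrix with independent centered Gaussian entries of variance $1/m$. There are absolute constants $C_0,C_1\ge1$ for which the following hold.

**Restricted isometry** [16, Theorem 9.2]. Let $\delta\in(0,1)$, $1\le k\le M$ and $m\ge C_0\delta^{-2}k\log(eM/k)$. With probability at least $0.9$, every $b$ with at most $k$ nonzero entries satisfies $(1-\delta)\|b\|^2\le\|Gb\|^2\le(1+\delta)\|b\|^2$.

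**Quotient property** [16, Theorem 11.19]. Let $M\ge2m$ and $m\ge C_1$. With probability at least $1/2$, every unit vector equals $Gb$ for some $b$ with $\|b\|_1\le C_1\sqrt{m/\log(eM/m)}$.

*Proof of Theorem 4.* Call a two-class labeling of a finite set of unit vectors *admissible* if its two parts satisfy the symmetric condition $(s,\gamma)$. Let $V$ be the largest size of a set on which every labeling is admissible. We first show that
$$cm\,e^{cm/s}\le V\le Cm\,e^{Cm/s}.\tag{5}$$

*Lower bound on $V$.* An orthonormal basis gives $V\ge m$. Put
$$\delta=\tfrac12\cos\gamma,\qquad c_1=\frac{\delta^2}{2C_0},\qquad M=\lfloor(s/e)e^{c_1m/s}\rfloor.$$
If $M\ge2s$, some $G$ has the restricted isometry property with $k=2s$. For disjointly supported $b,\tilde b$ with at most $s$ nonzero entries each, polarization gives
$$|(Gb)'G\tilde b|\le\delta\|b\|\|\tilde b\|\le\frac\delta{1-\delta}\|Gb\|\|G\tilde b\|\le\cos\gamma\,\|Gb\|\|G\tilde b\|.$$
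Normalizing the columns does not change their spans, so $V\ge M$. If $M<2s$, then $V\ge m\ge(M+1)/2$. In both cases
$$V\ge\frac{M+1}2\ge\frac s{2e}e^{c_1m/s}\ge\frac{c_1}{4e}\,m\,e^{c_1m/(2s)}.$$

*Upper bound on $V$.* Suppose that every labeling of $z_1,\dots,z_M$ is admissible. Put $a=\sin(\gamma/2)$ and $k=\max\{1,\lfloor s/2\rfloor\}$. Take $b$ with at most $s$ nonzero entries, and split $\sum b_iz_i=u+v$ according to a uniformly random labeling. Then
$$\|u+v\|^2\ge(1-\cos\gamma)(\|u\|^2+\|v\|^2)\ge a^2\|u-v\|^2.$$
Since $E\|u-v\|^2=\|b\|^2$, we obtain
$$\Big\|\sum b_iz_i\Big\|\ge a\|b\|.\tag{6}$$
This also holds for two nonzero entries, because $|z_i'z_j|\le\cos\gamma$. So (6) holds for up to $2k$ nonzero entries.

We may assume $M\ge k$. Take $k$ disjoint blocks of $h=\lfloor M/k\rfloor$ indices. A *word* chooses an index $i_l$ and a sign $\sigma_l$ in each block, and its vector is $k^{-1/2}\sum_l\sigma_lz_{i_l}$. The $(2h)^k$ words have mean squared norm 1, so at least three quarters of them have norm at most 2.

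At most $2^k(2h)^{k/2}$ words differ from a given word in fewer than $k/2$ blocks. A greedy choice therefore yields at least $\frac34(h/2)^{k/2}$ words of norm at most 2, any two differing in at least $k/2$ blocks. Their coefficient vectors are at distance at least 1, so by (6) their vectors are at distance at least $a$. Comparing volumes,
$$\tfrac34(h/2)^{k/2}\le(1+4/a)^m.$$
Thus $h\le2(7/a)^{2m/k}$. As $s/3\le k\le m$, we get $M<k(h+1)\le3m(7/a)^{6m/s}$. This proves (5).

*Lower bound on the error.* Take $V\ge3$ points on which every labeling is admissible. Give mass $1/(2n)$ and an independent uniform label to each of $V_0=\min\{V-2,n\}$ of them. Divide the remaining mass equally between two further points, labeled 1 and 2. Every resulting distribution lies in $\mathcal F(m,s,\gamma)$.

Each of the $V_0$ points is absent from the sample with probability at least $1/2$. When it is absent, any classifier errs on it with probability $1/2$ over the labels. The average error is therefore at least $V_0/(8n)$. Now use $V-2\ge V/3$ and (5).

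*Upper bound on the error.* We use the one-inclusion rule [17], as applied to partially defined concepts in [18]. Join two members of a family of binary labelings of a finite set when they differ at exactly one point. By [17], the edges can be oriented so that every out-degree is at most the VC dimension of the family. For the admissible labelings of any finite set, this dimension is at most $V$. Fix such an orientation for each family, listing the points in lexicographic order.

If $X$ occurs in the training set, return its label. Otherwise, one or two admissible labelings of $\{X,X_1,\dots,X_n\}$ agree with the training labels. If there is one, follow it. If there are two, follow the head of the edge joining them.

Leave out each of the $n+1$ observations in turn. Each error corresponds to a different edge leaving the true labeling, so there are at most $V$ errors. Exchangeability gives $EL_n\le V/(n+1)$. □

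### 6.6. Theorem 5

**Lemma 3.** *Let $K=2$ and $\epsilon\le1/10$. Suppose that $x=\mathcal X\beta^0$ with $\|\beta^0\|_1\le T$, and that $|x'x_i|\le3/(8T)$ for every column of class $y$. Then SRC by $\ell1$ minimization misclassifies $x$.*

*Proof.* Define $u,v,r$ as in Section 6.2. Since $\|\beta\|_1\le T$, we have $u'x\le3/8$. Also $v'r\ge0$, since otherwise shrinking $\beta_{-y}$ slightly would lower both the residual and the $\ell1$ norm. Using $u+v=x-r$,
$$(v-u)'x=(x-r)'x-2u'x\ge\tfrac14-\epsilon,$$
$$(v-u)'r=2v'r-(x-r)'r\ge-\epsilon.$$
Hence $\|x-u\|^2-\|x-v\|^2=(v-u)'(x+r)\ge\frac14-2\epsilon>0$. □

*Proof of Theorem 5.* Put
$$d=\lfloor\tfrac13m\cos^2\gamma\rfloor,\qquad c_2=\frac{\cos^2\gamma}{24C_0},\qquad M=\lfloor(s/e)e^{c_2m/s}\rfloor.$$
By taking $c$ small, we may assume that $m/s$, and hence $m$, exceeds any given constant depending on $\gamma$. Then
$$d\ge\tfrac16m\cos^2\gamma\ge4C_0s\log(eM/s),\qquad M/m\ge e^{c_2m/(2s)}\ge2.$$

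Let $G_0$ consist of the first $d$ rows of the Gaussian matrix $G$. With positive probability, $G$ has the quotient property, and both $G$ and $\sqrt{m/d}\,G_0$ have the restricted isometry property with $k=s$ and $\delta=1/2$. Fix such a $G$.

Let class 2 be uniform on the normalized columns of $G$. Take $c\le\frac13\cos^2\gamma$, and let class 1 be uniform on the $J$ given vectors, placed in the first $d$ coordinates. Give the classes equal priors. For $b$ with at most $s$ nonzero entries,
$$\|G_0b\|^2\le\frac{3d}{2m}\|b\|^2\le\frac{3d}m\|Gb\|^2\le\cos^2\gamma\,\|Gb\|^2.$$
So the distribution lies in $\mathcal F(m,s,\gamma)$.

The columns of $G$ have norm at most $\sqrt{3/2}$. By the quotient property, every unit vector is a combination of the points of class 2 with $\ell1$ norm at most $T=C_1\sqrt{3s/c_2}$. Decrease $c$ so that $c/\sqrt s\le3/(8T)$. By Lemma 3, a test point of class 1 is misclassified whenever it is absent from the sample and all points of class 2 are present.

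The test point is present with probability at most $n/(2J)\le1/4$. Since $n\ge mM$ and $M\le me^{m/24}$, some point of class 2 is missing with probability at most
$$Me^{-n/(2M)}\le me^{-11m/24}\le\tfrac14.$$
Class 1 has prior $1/2$, so $EL_n\ge1/4$. □

### 6.7. Corollary 3

*Proof.* Part 2 and the $O(m)$ bound in part 3 follow from Theorem 4. Sufficiency in part 1 follows from Theorem 3.

For the remaining claims, fix an integer $j\ge3$, and let $c$ be as in Theorem 5. For large $m$, Bertrand's postulate gives a prime $p>j+1$ with $cm/8\le p\le\lfloor cm\rfloor/2$. We use the classical character sum construction. To each polynomial $f$ over $\mathbb F_p$ with degree at most $j+1$ and $f(0)=0$, associate the unit vector
$$p^{-1/2}\big(e^{2\pi\mathrm if(t)/p}\big)_{t\in\mathbb F_p}\in\mathbb C^p\cong\mathbb R^{2p}.$$
Weil's bound [19, Theorem 5.38] states that $|\sum_te^{2\pi\mathrm if(t)/p}|\le(\deg f-1)\sqrt p$ when $1\le\deg f<p$. Applied to differences of polynomials, it shows that these $J=p^{j+1}$ vectors have pairwise inner products at most $j/\sqrt p$ in absolute value.

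Put $\alpha=c^3/(8j^2)$ and $s_0=\lfloor\alpha m\rfloor$. Then $s_0\le cm$ and $j/\sqrt p\le c/\sqrt{s_0}$. For large $m$, we have $m^2e^{m/s_0}\le m^j\le J/2$. Theorem 5 gives expected error at least $1/4$ at $n=m^j$, which proves part 3.

Finally, $\mathcal F(m,s_0,\gamma)\subseteq\mathcal F(m,s,\gamma)$ for $s\le s_0$. If $\liminf s/m=0$, then for every $j$ the sample size of $\ell1$ minimization exceeds $m^j$ for infinitely many $m$. This proves necessity in part 1. □
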